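\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKE}{\ensuremath{\mathbf{LKE}}}
\newcommand{\LKIE}{\ensuremath{\mathbf{LKIE}}}
\newcommand{\SiLK}{\ensuremath{\mathcal{S}\mathit{i}\mathbf{LK}}}
\newcommand{\pair}[2]{\ensuremath{(\,#1 : #2\,)}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bC}{\mathbf{C}}

\title{Soundness and $k$-Simple Completeness of the \SiLK-Calculus
without Proof Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The \SiLK-calculus of Cerna and Lettmann expresses induction on a single,
unquantified parameter by links between proofs. Its soundness and its
completeness for $k$-simple induction were obtained through a normal form,
translations to and from proof schemata, and a normalization theorem for
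schemata. We give a short proof which needs none of these. One invariant
shows that every numeral instance of a derived statement has an
induction-free proof. This is soundness, and it also supplies the basecases
required for completeness. Soundness is proved under three side conditions
which the printed rules leave open, and completeness allows auxiliary
components, as the original argument does. Counterexamples show that none of
these provisos can be dropped.
\end{abstract}

\section{Introduction}

Schemata with a free numeric parameter were studied in propositional logic by
V.~Aravantinos et al.~\cite{ACP}. M.~Baaz et al.~\cite{BHLRS} analysed
F\"urstenberg's proof of the infinitude of primes as a sequence of proofs
indexed by such a parameter. C.~Dunchev et al.~\cite{DLRW} and A.~Leitsch et
al.~\cite{LPW} developed this idea into \emph{proof schemata}, finite lists of
recursively linked proofs, and showed that they correspond to
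\emph{$k$-simple induction}. Later work extends schemata to stronger
arithmetical theories~\cite{CLo,LLM25} and compares them with cyclic
proofs~\cite{LLM26}.

The correctness of a proof schema is a global condition on its links.
D.~Cerna and M.~Lettmann~\cite{CL} built this condition into the rules of a
calculus, \SiLK. Their main result is that \SiLK\ is sound, and complete for
$k$-simple induction~\cite[Sect.~5.2]{CL}, and the only proof known to us is
theirs. For soundness they permute a \SiLK-proof into a normal form,
translate it into a schema, and appeal to the strong normalization of
links~\cite[Lemma~3.10]{LPW}. For completeness they translate an inductive
proof into a schema~\cite[Prop.~3.15]{LPW} and then reverse their first
translation. The reversal is not carried out, and it meets an obstacle: the
basecase of a schema may contain links, whereas no rule of \SiLK\ puts a link
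into a basecase.

In this work we argue inside \SiLK. We prove soundness with the property
``every numeral instance has an induction-free proof'' in the place of truth.
This property can be checked rule by rule, in whatever order the rules are
applied, so no normal form is needed. It also removes the obstacle to
completeness, because a link in a basecase is a numeral instance of something
already derived. What remains of completeness is one cut for each induction
inference.

Two ingredients are borrowed. Giving each induction inference a component of
its own is the idea of~\cite[Prop.~6.4]{DLRW}. Unfolding an induction at a
numeral goes back to Gentzen (see~\cite{Tak}) and underlies the evaluation of
schemata in~\cite{DLRW,LPW,LLM25}. Our contribution is to state the unfolding
as an invariant of \SiLK\ and to obtain both halves of the theorem from it.

As in~\cite{CL}, there is one parameter, and it is never quantified. The
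theorem also needs two clarifications. The printed rules are unsound if read
with complete freedom, so we state three side conditions, (C1)--(C3) below.
Completeness holds up to auxiliary components, which the argument
of~\cite{CL} introduces too.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the
language and the underlying calculi, and Section~\ref{sec:eval} treats
numeral instances. Section~\ref{sec:calc} presents \SiLK.
Section~\ref{sec:prop} proves soundness and completeness and then shows that
the clarifications are necessary. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Schematic Language}

The language is first-order, with a numeric sort $\omega$ and a sort $\iota$
of individuals. Besides ordinary variables it has schematic variables of type
$\omega\to\iota$, and a distinguished \emph{parameter} $n$ of sort $\omega$
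which is never bound. Defined function and predicate symbols are governed by
an equational theory $\mathcal{E}$.

A \emph{numeric expression} is a term built from $n$, $0$, $s$ and symbols for
primitive recursive functions defined in $\mathcal{E}$. A closed numeric
expression is $\mathcal{E}$-equal to a numeral, its \emph{value}. We identify
numerals with natural numbers and write $n+1$ for $s(n)$. The letters
$f,g,h,t,u$ denote numeric expressions, and $j,m$ denote numerals.

For any syntactic object $X$, we write $X(u)$ for the result of replacing $n$
by $u$ throughout. The \emph{values of $g$} are the values of
$g(0),g(1),\dots$. The letter $\theta$ denotes a capture-avoiding substitution
for variables other than $n$. Its terms may contain $n$, and it replaces
schematic variables by $\lambda$-terms. For every sequent $S$ we have
\begin{equation}\label{eq:comm}
\bigl(S(g)\theta\bigr)(u)=S(g(u))\,\theta(u).
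\end{equation}

\subsection{The Calculi \LKE\ and \LKIE}

We use the usual calculus \LK~\cite{Tak} on pairs of multisets, with axioms
$A\vdash A$ and with weakening, contraction and cut. An eigenvariable is a
variable $y\neq n$, or a term $y(t)$ with $y$ schematic, where the symbol $y$
is not free in the conclusion.

\begin{definition}[\LKE\ and $k$-simple proofs~\cite{DLRW,CL}]
\LKE\ is \LK\ together with the rule which replaces a term or formula by an
$\mathcal{E}$-equal one. A \emph{$k$-simple \LKIE-proof} may in addition use
the rule
\[
\frac{F(n),\Gamma\vdash\Delta,F(n+1)}{F(0),\Gamma\vdash\Delta,F(t)}\
\mathbf{IND}
\]
where $t$ is a numeric expression and $n$ does not occur in $\Gamma,\Delta$.
\end{definition}

Thus the single induction variable, called $k$ in~\cite{DLRW}, is our $n$.
Inductions may be nested, and $F$ may contain quantifiers.

A sequent is \emph{provable} if it has an \LKE-proof. It is \emph{derivable
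from} a set of sequents if it is the root of a tree of \LKE-inferences whose
leaves are axioms or members of that set.

\section{Evaluation and Interpretation}\label{sec:eval}

A sequent is \emph{valid} if it is true, under all assignments, in every model
of $\mathcal{E}$ which interprets $\omega$ as $\mathbb{N}$. We work with a
stronger property.

\begin{definition}
A sequent $S$ is \emph{$\omega$-provable} if $S(m)$ is provable for every
numeral $m$.
\end{definition}

Since \LKE\ is sound, provable and $\omega$-provable sequents are valid. We
need three standard facts about substitution.

\begin{lemma}\label{lem:subst}
\begin{enumerate}
\item[(a)] Replacing $n$ by $u$ maps axioms to axioms and \LKE-inferences to
\LKE-inferences.
\item[(b)] If $S$ is provable, then so is $S\theta$.
\item[(c)] If $u$ is closed and has value $j$, then $S(u)$ is provable iff
$S(j)$ is.
\end{enumerate}
\end{lemma}
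\begin{proof}
Substitution preserves $\mathcal{E}$-equality, so in (a) and (b) only
eigenvariable conditions matter. In (a) they persist, as $n$ is not an
eigenvariable and $u$ contains no other variable. For (b), use induction on
the proof, for all $\theta$ at once. Above an inference with eigenvariable
symbol $y$, redefine $\theta$ to send $y$ to a fresh symbol. For (c), apply
the $\mathcal{E}$-rule. \qed
\end{proof}

\section{The \SiLK-calculus}\label{sec:calc}

A \emph{component collection} consists of finitely many \emph{groups},
separated by $\mid$, and a group is a multiset of \emph{pairs}
$\pair{\text{stepcase}}{\text{basecase}}$. A stepcase is $\top$ until work on
it begins. It is then a sequent $T^f$, \emph{annotated} with a numeric
expression $f$. Square brackets mark a case as closed. A group is
\emph{closed} if it is a single pair $\pair{[T]}{[B]}$ or $\pair{[\ ]}{[B]}$,
and a collection is closed if all its groups are.

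Table~\ref{tab:rules} lists the rules of~\cite{CL} with their contexts
omitted. Each rule creates a group or acts inside one open group, and leaves
everything else unchanged. A \emph{\SiLK-proof} is a sequence of inferences
leading from the empty collection to a closed one, which is then
\emph{\SiLK-provable}. We allow the empty sequence. The group closed last is
the \emph{leading} group.

\begin{table}[t]
\caption{The rules of \SiLK. In $\rho_i^{bc}$ and $\rho_i^{sc}$, where
$i\in\{1,2\}$, the new sequent follows from the old ones by an \LKE-inference.
$X$ is $\top$ or an annotated sequent. The last two rules require the pair to
be alone in its group.}
\label{tab:rules}
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Rule & Removes & Adds\\
\hline
$Ax_1{:}r$ & nothing & $\pair{\top}{A\vdash A}$, as a new group\\
$Ax_2{:}r$ & nothing & $\pair{\top}{A\vdash A}$\\
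$\rho_i^{bc}$ & $\pair{\top}{B_1},\dots,\pair{\top}{B_i}$ & $\pair{\top}{B}$\\
$cl_{bc}$ & $\pair{\top}{B}$ & $\pair{\top}{[B]_S}$\\
\hline
$Ax{:}l$ & $\pair{\top}{[B]_S}$ & $\pair{(A\vdash A)^f}{[B]_S}$\\
$\circlearrowright$ & $\pair{\top}{[S(0)]_S}$ &
  $\pair{(S\theta)^{n+1}}{[S(0)]_S}$\\
$\curvearrowright$ & $\pair{\top}{[B]_S}$ &
  $\pair{L^f}{[B]_S}$, $L$ a link\\
$\rho_i^{sc}$ & $\pair{T_1^{f_1}}{[B]_S},\dots,\pair{T_i^{f_i}}{[B]_S}$ &
  $\pair{T^f}{[B]_S}$\\
\hline
$br$ & $\pair{X}{[B]_S}$ & $\pair{\top}{[B]_S},\pair{X}{[B]_S}$\\
$c_c{:}l$, $c_c{:}r$ & two copies of a pair & one copy\\
\hline
$cl_{sc}$ & $\pair{S(h)^h}{[S(0)]_S}$ & $\pair{[S(h)]}{[S(0)]}$\\
$cl_{LKE}$ & $\pair{\top}{[B]_S}$ & $\pair{[\ ]}{[B]}$\\
\hline
\end{tabular}
\end{table}

The side conditions are as follows.
\begin{description}
\item[(C1)] The rule $cl_{bc}$ chooses a sequent $S$, shown as a subscript,
and this same $S$ is used by $\circlearrowright$ and $cl_{sc}$.
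\item[(C2)] In $\rho_i^{sc}$ the annotation $f$ is that of a premise, and it
is $n+1$ whenever some premise has the annotation $n+1$.
\item[(C3)] The sequent $L$ in $\curvearrowright$ is a link to a closed group
of the current collection. Here $S(g)\theta$ is a \emph{link} to
$\pair{[S(h)]}{[B]}$ if, for each value $j$ of $g$, either $j$ is a value of
$h$, or $j=0$ and $B=S(0)$.
\end{description}
Condition (C1) is described informally in~\cite[Sect.~4]{CL}, and (C2) agrees
with the examples there. Condition (C3) is not stated in~\cite{CL}. It says
that a link calls only cases which its target provides. For the usual target
$\pair{[S(n+1)]}{[S(0)]}$ it is no restriction: every $S(g)\theta$ is a link.
By a link to a collection we mean a link to one of its closed groups.

\begin{lemma}\label{lem:link}
Let $L$ be a link to $\pair{[T]}{[B]}$.
\begin{enumerate}
\item[(a)] Every $L(u)$ is a link to the same group.
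\item[(b)] If $B$ is provable and $T$ is $\omega$-provable, then $L$ is
$\omega$-provable.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $T=S(h)$ and $L=S(g)\theta$ as in (C3). Part (a) follows
from~\eqref{eq:comm}, since the values of $g(u)$ are values of $g$. For (b),
let $j$ be the value of $g(m)$. By (C3) and Lemma~\ref{lem:subst}(c), $S(j)$
is provable. By Lemma~\ref{lem:subst}(c) and (b), so is
$L(m)=S(g(m))\,\theta(m)$. \qed
\end{proof}

A closed collection is \emph{valid} if all its basecases and stepcases are
valid. This implies the validity of the evaluation formula
$\mathcal{I}_{\SiLK}$ of~\cite[Sect.~4]{CL}. That formula expresses the
leading basecase if the leading stepcase is empty. Otherwise it is an
implication whose conclusion says that the leading stepcase holds for all
values of $n$.

A group $\pair{[S(h)]}{[S(0)]}$ \emph{represents a valid $n$-induction
statement} if $S$ has a $k$-simple \LKIE-proof. This is the sense in which the
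completeness proof of~\cite{CL} uses the phrase. For a group
$\pair{[\ ]}{[B]}$, which stands for a plain \LKE-proof, we mean that $B$ is
provable.

\section{Properties of the Calculus}\label{sec:prop}

\subsection{Soundness \& Completeness}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\bC$ be \SiLK-provable, under (C1)--(C3). Then every basecase of $\bC$ is
provable and every nonempty stepcase is $\omega$-provable. In particular,
$\bC$ is valid.
\end{theorem}
\begin{proof}
We show that each inference preserves the following invariant.
\begin{description}
\item[(I1)] Every basecase is provable.
\item[(I2)] Every closed stepcase $T$ is $\omega$-provable.
\item[(I3)] For every pair $\pair{T^f}{[B]_S}$ and every $m$, the sequent
$T(m)$ is provable, provided that $f\neq n+1$ or $S(m)$ is provable.
\end{description}
A new basecase is an axiom, follows from old ones by an \LKE-inference, or is
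a copy of an old one. So (I1) persists. Five rules produce a new stepcase
sequent or close one.

\smallskip\noindent
$Ax{:}l$. Here $T(m)$ is an axiom.

\smallskip\noindent
$\curvearrowright$. The link is $\omega$-provable by (I1), (I2) and
Lemma~\ref{lem:link}(b).

\smallskip\noindent
$\circlearrowright$. If $S(m)$ is provable, then so is
$T(m)=S(m)\,\theta(m)$, by Lemma~\ref{lem:subst}(b).

\smallskip\noindent
$\rho_i^{sc}$. If $m$ meets the proviso of (I3) for the conclusion, then by
(C2) it meets it for each premise. Apply Lemma~\ref{lem:subst}(a).

\smallskip\noindent
$cl_{sc}$. If $h\neq n+1$, then (I3) already gives (I2). If $h=n+1$, then
$S(0)$ is provable by (I1), and (I3) says that $S(m+1)$ is provable whenever
$S(m)$ is. By induction on $m$, all $S(m)$ are provable, which gives (I2).
\qed
\end{proof}

Soundness now allows us to use links in basecases.

\begin{lemma}\label{lem:add}
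Let $\bPi$ be \SiLK-provable. Suppose that
\begin{enumerate}
\item[(i)] $S(0)$ is derivable from links to $\bPi$, and
\item[(ii)] $S(h)$ is derivable from links to $\bPi$ and, if $h=n+1$, sequents
$S\theta$.
\end{enumerate}
Then $\pair{[S(h)]}{[S(0)]}\mid\bPi$ is \SiLK-provable with the new group
leading.
\end{lemma}
\begin{proof}
Replace $n$ by $0$ in the derivation (i). By Lemma~\ref{lem:subst}(a) the
result is again a derivation of $S(0)$. Each link $L$ has become $L(0)$, which
is provable by Theorem~\ref{thm:sound} and Lemma~\ref{lem:link}(b). Hence
$S(0)$ has an \LKE-proof $\pi$.

Continue the \SiLK-proof of $\bPi$ by copying $\pi$, premises before
conclusions. Use $Ax_1{:}r$ for the first leaf, $Ax_2{:}r$ for the other
leaves, and $\rho_i^{bc}$ for the inferences. This leaves the single pair
$\pair{\top}{S(0)}$ in the new group, and $cl_{bc}$ turns it into
$\pair{\top}{[S(0)]_S}$.

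Copy the derivation (ii) in the same way, with annotation $h$ throughout. Use
$Ax{:}l$, $\curvearrowright$ or $\circlearrowright$ for the leaves and
$\rho_i^{sc}$ for the inferences. Each leaf consumes a pair
$\pair{\top}{[S(0)]_S}$. The first leaf takes the one at hand, and $br$
supplies one for each later leaf. This leaves the single pair
$\pair{S(h)^h}{[S(0)]_S}$, to which $cl_{sc}$ applies. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:compl}
\begin{enumerate}
\item[(a)] Let $S$ have a $k$-simple \LKIE-proof, and let $h$ be any numeric
expression, for instance $n+1$. Then every \SiLK-provable collection, the
empty one included, extends to a \SiLK-provable collection with leading group
$\pair{[S(h)]}{[S(0)]}$.
\item[(b)] If each group of a closed collection $\bC$ represents a valid
$n$-induction statement, then $\bC\mid\bPi$ is \SiLK-provable for some
auxiliary collection $\bPi$. Any group of $\bC$ can be made the leading one.
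\end{enumerate}
\end{theorem}
\begin{proof}
(a) Go through the induction inferences of the given proof, taking each after
all those above it. We extend the current \SiLK-provable collection $\bPi$ so
that the conclusion of each becomes a link to $\bPi$. Consider the next one,
\[
\frac{F(n),\Gamma\vdash\Delta,F(n+1)}{F(0),\Gamma\vdash\Delta,F(t)}\ ,
\qquad\text{and put}\quad
R=\bigl(F(0),\Gamma\vdash\Delta,F(n)\bigr).
\]
The premise is derivable from conclusions of earlier inductions, and so from
links to $\bPi$. As $n$ does not occur in $\Gamma,\Delta$, the sequent $R(0)$
is a weakening of an axiom. The sequent $R(n+1)$ follows from $R$ and the
premise by a cut and contractions:
\[
\frac{F(0),\Gamma\vdash\Delta,F(n)\qquad
      F(n),\Gamma\vdash\Delta,F(n+1)}
     {F(0),\Gamma\vdash\Delta,F(n+1)}\ .
\]
By Lemma~\ref{lem:add} we may add $\pair{[R(n+1)]}{[R(0)]}$ to $\bPi$. The
conclusion of the induction is $R(t)$, which is a link to this group.

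When all inductions have been treated, $S$ is derivable from links to $\bPi$.
By Lemmas~\ref{lem:subst}(a) and~\ref{lem:link}(a), so are $S(0)$ and $S(h)$.
Apply Lemma~\ref{lem:add} once more.

(b) Add the groups of $\bC$ one after another, in any order. For a group
$\pair{[S(h)]}{[S(0)]}$ use (a). For a group $\pair{[\ ]}{[B]}$, copy an
\LKE-proof of $B$ as in Lemma~\ref{lem:add}, then apply $cl_{bc}$ and
$cl_{LKE}$. \qed
\end{proof}

Conditions (C1)--(C3) only restrict the rules, so Theorem~\ref{thm:compl} also
holds without them. Lemma~\ref{lem:add} gives completeness for proof schemata
as well. Take a schema whose stepcases end at $n+1$ and whose links go to
later components or, in a stepcase, to the component itself at $n$. Its
components, read from last to first, satisfy (i) and (ii).

\begin{example}\label{ex:main}
Let $\mathcal{E}$ contain $\widehat e(0)\equiv a$ and
$\widehat e(s(y))\equiv e(\widehat e(y))$, and put
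\begin{align*}
\Gamma&=\forall x\,(Q(x)\to Q(e(x))),\ \forall x\,(Q(x)\to P(x)),\\
F(n)&=Q(\widehat e(n)),\qquad
S=\bigl(F(0),\Gamma\vdash P(\widehat e(n+2))\bigr).
\end{align*}
One induction on $F$, with $t=n+2$, suffices to prove $S$. Our construction
first closes a group for $R=(F(0),\Gamma\vdash F(n))$. The stepcase $S(n+1)$
then comes from the link $R(n+3)$. The basecase $S(0)$ would need the link
$R(2)$. Theorem~\ref{thm:sound} replaces it by an \LKE-proof containing two
copies of the induction step.
\end{example}

\subsection{Necessity of the Provisos}

Nothing in this subsection is used above. Let $P$ be an uninterpreted
predicate on $\omega$. Dropping any one of (C1)--(C3) yields a closed group
with an invalid stepcase.

\smallskip\noindent
\emph{Without (C1).} The sequents
\[
S=\bigl(P(0),P(1)\vdash P(0)\wedge P(n+1)\bigr),\quad
S'=\bigl(P(0),P(1)\vdash P(n)\wedge P(1)\bigr)
\]
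have the same provable instance at $0$, and $S'(n+1)$ is derivable from $S$.
So we could apply $\circlearrowright$ with $S$ and $cl_{sc}$ with $S'$. But
$S'(n+1)$ fails for $P=\{0,1\}$ and $n=1$.

\smallskip\noindent
\emph{Without (C2).} Let $S=(P(0)\vdash P(n))$. Obtain $S^{n+1}$ by
$\circlearrowright$ and cut it against the axiom $(P(n)\vdash P(n))^n$. If the
result could take the annotation $n$, then $cl_{sc}$ would give
$\pair{[S]}{[S(0)]}$.

\smallskip\noindent
\emph{Without (C3).} For the same $S$, the group $\pair{[S(0)]}{[S(0)]}$ can
be closed with $h=0$, both cases being axioms. An unrestricted link to it
would give $S(n+1)$ as the stepcase of a second group.

\smallskip
The auxiliary groups of Theorem~\ref{thm:compl} are needed too. For $S$ as in
Example~\ref{ex:main}, suppose that $\pair{[S(n+1)]}{[S(0)]}$ were
\SiLK-provable on its own. Then $\curvearrowright$ is never available. Any use
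of $\circlearrowright$ forces closure at $n+1$ and therefore introduces $S$
itself. So $S(n+1)$ would be derivable from $S$.

Interpret both sorts in a nonstandard model of true arithmetic, with $a$ as
zero, $e$ as successor and $\widehat e$ as the identity. Let $c$ be
nonstandard, let $Q$ be the set of standard numbers, and let $P=Q\cup\{c+2\}$.
Every \LKE-inference preserves truth under all assignments that send $n$ to
$c$. Under these assignments $S$ is true and $S(n+1)$ is false, a
contradiction.

\section{Conclusion}\label{sec:concl}

Under (C1)--(C3) the \SiLK-calculus is sound, and up to auxiliary groups it is
complete for $k$-simple induction. Both facts follow from one invariant,
without any appeal to the theory of proof schemata. The single parameter is
used at one essential point: setting $n$ to $0$ makes every link in a basecase
a numeral instance. With several parameters, as in~\cite{CLo,LLM25}, this step
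is no longer available, and one would expect a calculus for that setting to
admit links in basecases.

\end{document}
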